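# Rule Explosion in Hierarchical Bayesian Inference with Fuzzy Function Approximators

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper finds how many fuzzy rules it takes to approximate the joint posterior of a hierarchical Bayes model with $k$ levels. The known construction multiplies one rule base per level and so uses exponentially many rules. We allow any additive fuzzy system whose if-part sets factor across the levels. Uniform approximation then needs $2^{\Omega(k)}$ rules whatever the shapes and signs of the sets. Uniform error of $\epsilon$ times the posterior's peak needs only $k^{\Theta(\ln(1/\epsilon))}$ rules in the worst case. The main finding concerns total variation. There $\exp(k^{1/2+o(1)})$ rules suffice. That many are also necessary if membership grades have polylogarithmic precision. This saving requires negative then-part centroids even though the posterior is positive.

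## 1. Preview of Results

Osoba's dissertation [1, Ch. 9] shows that additive fuzzy systems can uniformly approximate hierarchical posteriors. The construction comes from work with Mitaim and Kosko [2]. It multiplies the rule bases of the likelihood and of all the priors. So the rule count grows exponentially with the number of levels. The dissertation notes this growth in §9.3 and asks whether some technique can reduce the like growth in iterated inference.

This paper asks how far *any* technique can reduce the growth in the number $k$ of levels. The table gives the answers for a posterior $f$ and a fuzzy approximator $F$. The *link* is the conditional prior that joins each level to the next. *Grade range* $b$ means that nonzero membership grades lie in $[e^{-b},1]$.

| Error | Rule bases | Number of rules | Links | Theorem |
|---|---|---|---|---|
| $\Vert F-f\Vert_\infty\le1$ | all factorable | at least $2^{ck}$ | all | 1 |
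| $\Vert F-f\Vert_\infty\le\epsilon\Vert f\Vert_\infty$ | all factorable | $k^{\Theta(\ln(1/\epsilon))}$ for $1/k\le\epsilon\le\epsilon_0$ | worst | 2 |
| $\Vert F-f\Vert_1\le1/k$ | crisp | at most $\exp(C\sqrt k\ln^3k)$ | all | 3 |
| $\Vert F-f\Vert_1\le1/10$ | grade range $b$ | at least $\frac12\exp(c\sqrt k/b)$ | all | 4 |
| $\Vert F-f\Vert_1\le1/10$ | grade range $b$ and centroids $\ge0$ | at least $\exp(ck/b^2)$ | all | 5 |

Theorem 1 shows that the exponential count cannot improve under the dissertation's own error criterion. Theorems 3 and 4 show that it improves to $\exp(k^{1/2+o(1)})$ and no further if the user wants accurate posterior probabilities and $b=k^{o(1)}$.

The next section reviews the model and earlier work. §3 and §4 treat the two uniform criteria. §5 treats total variation.

## 2. A Review of Fuzzy Approximation for Hierarchical Models

### 2.1 Hierarchical Posteriors

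The parameter $\theta_1$ has the hyperparameter $\theta_2$ and so on up to $\theta_k$. Each lies in $[0,1]$. The posterior probability density function (pdf) is
$$f(\theta)\propto g(\theta_1)\,h(\theta_1|\theta_2)\cdots h(\theta_{k-1}|\theta_k)\,\pi(\theta_k).$$
Here $g$ is the likelihood of the observed data and $\pi$ is the top hyperprior. The link $h(s|t)$ is a pdf in $s$ for each $t$.

We make two standing assumptions. The functions $\ln g$, $\ln h$, and $\ln\pi$ are $\beta$-Lipschitz in each variable for some $\beta\ge1$. And the pdf $h(\cdot|t)$ is not the same for all $t$. A normal pdf with mean $t$ truncated to $[0,1]$ is one such link. Positive constants $c$ and $C$ depend only on $h$ and $\beta$ and may change from line to line. All theorems assume that $k$ exceeds such a constant.

The first assumption gives $h\ge e^{-\beta}$ and
$$\ln f(\theta)=\sum_{i=1}^{k-1}\phi_i(\theta_i,\theta_{i+1})\tag{1}$$
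where each $\phi_i$ is $2\beta$-Lipschitz in each variable. Our upper bounds use only (1). So they also hold when the link changes from level to level.

Two different pdfs are not proportional. So the second assumption gives points $s_0,s_1,t_0,t_1$ with *cross ratio*
$$\lambda=\frac{h(s_0|t_0)\,h(s_1|t_1)}{h(s_0|t_1)\,h(s_1|t_0)}>1.\tag{2}$$

Call $(\theta_{3l-1},\theta_{3l})$ the $l$th *pair*. Suppose $3n+1\le k$ and freeze all coordinates outside the first $n$ pairs. Then the pairs are independent:
$$f\propto\prod_{l=1}^n h(\theta_{3l-2}|\theta_{3l-1})\,h(\theta_{3l-1}|\theta_{3l})\,h(\theta_{3l}|\theta_{3l+1}).\tag{3}$$
The logarithm of the $l$th factor varies by at most $4\beta$. This factor has the same cross ratios as $h$.

### 2.2 Factorable SAM Fuzzy Systems

A standard additive model (SAM) with $m$ factorable rules is a ratio
$$F=\frac PQ=\frac{\sum_{j=1}^m w_ja_j(\theta)c_j}{\sum_{j=1}^m w_ja_j(\theta)},\qquad a_j(\theta)=\prod_{i=1}^k a_{ji}(\theta_i).$$
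Rule $j$ reads "If $\theta_1$ is $A_{j1}$ and … and $\theta_k$ is $A_{jk}$ then the output is $B_j$." The weight $w_j>0$ absorbs the volume of the then-part set $B_j$. The centroid $c_j$ is any real number. The set functions $a_{ji}$ are any measurable real functions for which $Q$ never vanishes. They may be negative as sinc sets are.

All SAMs below are factorable. The multidimensional sinc and Gaussian sets in [1] have this form. Some such restriction is necessary because Watkins [3] showed that two rules represent any bounded function if an if-part set may be a rescaled copy of the function itself.

Split the coordinates into a row group and a column group. Then each $a_j$ is a matrix of rank at most one. So $P$ and $Q$ have rank at most $m$.

A *box* is a product of intervals. A SAM is *crisp* if each $a_{ji}$ is the indicator of an interval. It has *grade range* $b\ge1$ if each $a_{ji}$ takes values in $\{0\}\cup[e^{-b},1]$. Crisp SAMs have grade range 1. Gaussian sets with centers in $[0,1]$ and dispersion at least $b^{-1/2}$ have grade range $b$. So do nonnegative sets of any shape if their grades are stored as $b$-bit binary fractions. The grade range does not limit the weights or the centroids.

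### 2.3 A Brief History of Rule-Count Bounds

Kosko [4] proved that additive fuzzy systems are universal approximators. He later proposed rule continua as a way around a large stored rule base [5]. Moser [6] proved that Sugeno systems with a bounded number of rules are nowhere dense. That result gives no rate for a given target.

The closest quantitative results concern sums of product functions. Cohen, Sharir, and Shashua [7] showed that generic tree-structured tensors need exponentially many products. Khrulkov, Novikov, and Oseledets [8] showed the same for chains by splitting the odd coordinates from the even ones. We use a like split. But their rank arguments do not apply to a SAM because an entrywise ratio of low-rank matrices can have full rank. Theorem 3 shows that this division changes the answer.

The proofs borrow several ideas. Lemma 1 combines Hermite's auxiliary function for the exponential [9] with Forster's sign-rank bound [10]. It clears denominators as Beigel, Reingold, and Spielman did [11]. Theorem 2 uses the rational approximation of $e^{-u}$ due to Cody, Meinardus, and Varga [12]. Theorem 3 interpolates on the typical window of a count as in Alman and Williams [13]. It also uses random conjunctions of about $\sqrt k$ bits as in O'Donnell and Wimmer [14]. Step 2 of Theorem 4 adapts Razborov's encoding proof of the switching lemma [15]. The maximal inequality in Theorem 5 resembles Kane's sensitivity argument [16].

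## 3. Rule Explosion for Uniform Approximation

The first theorem shows that no choice of set shapes avoids exponential growth.

**Theorem 1 [Uniform Rule Explosion]:** *Every SAM with $\|F-f\|_\infty\le1$ has at least $2^{ck}$ rules.*

**Proof.** We first show that $f$ has an exponentially high peak. The product $H(\theta)=\prod_i h(\theta_i|\theta_{i+1})$ is a pdf and $f\ge e^{-2\beta}H$. Each one-dimensional marginal of $H$ is at least $e^{-\beta}$. The function $\kappa(t)=\int h(s|t)\ln h(s|t)\,ds$ is continuous and nonnegative. It is not identically zero because $h(\cdot|t)$ is not always uniform. So
$$\max\ln H\ \ge\ \mathbb E_H[\ln H]\ \ge\ (k-1)e^{-\beta}\int_0^1\kappa(t)\,dt.$$
Thus $\|f\|_\infty\ge e^{\gamma k}$ for a constant $\gamma>0$.

Put $D=\lfloor\delta k\rfloor$ and $n=32(4D-1)$ for a small constant $\delta>0$. Freeze all coordinates outside the first $n$ pairs at a maximizer of $f$. Set the $l$th pair to $(s_{x_l},t_{y_l})$ for bit vectors $x,y\in\{0,1\}^n$. Then (2) and (3) give positive functions $u$ and $v$ such that
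$$f=u(x)v(y)\lambda^{x\cdot y}\ \ge\ e^{\gamma k-4\beta n}.$$
So
$$\left|\frac{P/(uv)}{Q}-\lambda^{x\cdot y}\right|\le\frac1{uv}\le\lambda^ne^{4\beta n-\gamma k}.$$
The matrices $P/(uv)$ and $Q$ have rank at most $m$. The right side is at most $A^{-D}$ for small $\delta$ if $A$ is the constant of Lemma 1 below. That lemma with $N=32$ gives $m\ge2^{D/4}$. ∎

**Lemma 1 [Ratios of Low-Rank Matrices]:** *Each positive $\lambda\ne1$ has a constant $A>1$ with the following property. Let $D\ge1$ be an integer and let $N\ge4$ be a power of two. Put $n=(4D-1)N$. Suppose that the real matrices $P$ and $Q$ have rank at most $m$ and that $Q$ has no zero entry. Suppose that*
$$\left|\frac{P(x,y)}{Q(x,y)}-\lambda^{x\cdot y}\right|\le A^{-D}\quad\text{for all }x,y\in\{0,1\}^n.$$
*Then $m\ge(N/16)^{D/4}$.*

**Proof.** The idea is to build the parity of $x\cdot y$ from three powers of $P/Q$ and from polynomials of low degree.

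Let $\omega(z)=\prod_{j=0}^3(z-\lambda^j)^D$. The rational function
$$\frac{z^u\,\omega(-1)}{(z+1)\,\omega(z)}$$
is $O(|z|^{-2})$ at infinity for each integer $0\le u\le4D-1$. So its residues sum to zero. The residue at $-1$ is $(-1)^u$. The residue at $\lambda^j$ is a fixed linear combination of the derivatives of $z^u$ of order less than $D$ at that point. So it equals $-q_j(u)\lambda^{ju}$ for a real polynomial $q_j$ of degree less than $D$. Thus
$$\sum_{j=0}^3q_j(u)\lambda^{ju}=(-1)^u\qquad(0\le u\le4D-1).\tag{4}$$
Integration over a small fixed circle around $\lambda^j$ gives $|q_j(u)|\le A_0^D$ for these $u$. The constant $A_0$ depends only on $\lambda$.

Suppose $|F-\lambda^u|\le A^{-D}$. Then $|F^j-\lambda^{ju}|\le3(1+\lambda^u)^2A^{-D}$ for $j\le3$. So a large enough $A$ ensures that $\sum_jq_j(u)F^j$ differs from (4) by less than 1. This sum then has sign $(-1)^u$.

Let $W$ be an $N\times N$ binary matrix such that $(-1)^W$ is a Hadamard matrix. Cut $x$ and $y$ into $4D-1$ blocks of length $N$. Keep the rows $x$ whose blocks are standard unit vectors. Keep the columns $y$ whose blocks are columns of $W$. Then $U=x\cdot y$ equals $W_1+\dots+W_{4D-1}$ where $W_i$ is the entry of $W$ that the $i$th blocks select. The matrix $(-1)^U$ is a Kronecker power of $(-1)^W$. So it is a Hadamard matrix of order $N^{4D-1}$. It has the same sign pattern as the entrywise expression
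$$M=\sum_{j=0}^3q_j(U)\,P^jQ^{4-j}.$$

Forster's theorem [10] states that a real matrix with the sign pattern of a Hadamard matrix of order $K$ has rank at least $\sqrt K$. So $M$ has rank at least $N^{2D-1/2}$.

The rank of an entrywise product is at most the product of the ranks. Each $W_i$ has rank at most $N$ and equals its own entrywise square. So $q_j(U)$ is a linear combination of at most $2^{4D-1}$ matrices of rank at most $N^{D-1}$. Thus
$$N^{2D-1/2}\le4\cdot2^{4D-1}N^{D-1}m^4.$$
This gives $m^4\ge(\sqrt N/2)(N/16)^D\ge(N/16)^D$. ∎

Theorem 1 is tight up to the constant $c$ whenever the link is itself a SAM. Two Watkins rules represent $g$ and two more represent $\pi$. So the product construction of [1] represents $f$ exactly with $4m_h^{k-1}$ rules if $h$ has $m_h$ rules. An example is
$$h(s|t)=1+(s-\tfrac12)(t-\tfrac12).\tag{5}$$
This link has four rules. They use the set $a(s)=(1+2s)/4$ or its complement in each variable and have centroids $2,0,0,2$.

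## 4. Uniform Approximation Relative to the Peak

Theorem 1 exploits the height of the posterior. A user may instead scale $f$ to height one and treat it as a fuzzy set. Then polynomially many rules achieve any fixed accuracy. But the degree of the polynomial must grow with the accuracy.

**Theorem 2 [Peak-Relative Approximation]:**

*(a) Let $0<\epsilon\le1/2$. Some crisp SAM with nonnegative centroids and at most $(Ck/\epsilon)^{3\lceil\log_2(2/\epsilon)\rceil}$ rules satisfies $\|F-f\|_\infty\le\epsilon\|f\|_\infty$.*

*(b) There are a link and a constant $\epsilon_0>0$ with the following property for constant $g$ and $\pi$. Every SAM with this accuracy has at least $k^{c\ln(1/\epsilon)}$ rules if $1/k\le\epsilon\le\epsilon_0$.*

**Proof.** (a) Apply the Viterbi recursion to (1). Put $V_1=0$ and $V_{i+1}(t)=\max_s[V_i(s)+\phi_i(s,t)]$. Each $V_i$ is $2\beta$-Lipschitz. Define
$$u_i=V_{i+1}(\theta_{i+1})-V_i(\theta_i)-\phi_i(\theta_i,\theta_{i+1})\quad(i<k),\qquad u_k=\max V_k-V_k(\theta_k).$$
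These functions are nonnegative and $4\beta$-Lipschitz in each variable. Their sum telescopes to $U=\ln(\|f\|_\infty/f)$.

Cut $[0,1]$ into $G=\lceil16\beta k/\epsilon\rceil$ equal intervals. Replace each $u_i$ with its infimum on each of its at most $G^2$ grid cells. The new sum $\tilde U$ satisfies $0\le U-\tilde U\le\epsilon/2$. It is a nonnegative combination of at most $kG^2$ box indicators.

Let $D=\lceil\log_2(2/\epsilon)\rceil$ and $T(u)=\sum_{l=0}^Du^l/l!$. The coefficient of $u^l$ in $e^uT(u)$ is $\frac1{l!}\sum_{i\le D}\binom li\ge2^D/l!$ for $l>D$. So $e^uT(u)\ge2^D(e^u-T(u))$ for $u\ge0$. This is the bound
$$0\le1/T(u)-e^{-u}\le2^{-D}$$
of [12]. Thus $F=\|f\|_\infty/T(\tilde U)$ has the required accuracy.

An intersection of boxes is a box. So $T(\tilde U)$ equals 1 plus a nonnegative combination of box indicators. It has at most $(1+kG^2)^D$ terms in all. Make each nonzero term a rule with its coefficient as the weight. Give the constant term the centroid $\|f\|_\infty$ and give all other terms the centroid 0. This SAM equals $F$.

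(b) Let $\tau(t)$ be $3t-1$ clipped to $[0,1]$. Let $H(s,t)$ be piecewise linear in $s$ with the values
$$1-\tau/2,\quad1,\quad1,\quad(1+\tau)/2\qquad\text{at}\qquad s=0,\ \tfrac13,\ \tfrac23,\ 1.$$
Then $1/2\le H\le1$ and $\int H\,ds=11/12$ for each $t$. So $h=12H/11$ is a link with $\beta=3$. And $f/\|f\|_\infty=\prod_iH(\theta_i,\theta_{i+1})$.

Take $A$ from Lemma 1 with base $1/2$ and put $\epsilon_0=1/A$. Let $D=\lfloor\ln(1/\epsilon)/\ln A\rfloor$. Let $N$ be the largest power of two that does not exceed $k/(8D)$ and put $n=(4D-1)N$. Set $\theta_{2l-1}=(1-x_l)/2$ and $\theta_{2l}=(1+y_l)/3$ for $l\le n$. Set all other coordinates to $1/2$. Then $f/\|f\|_\infty=2^{-x\cdot y}$. Lemma 1 gives $m\ge(k/(256D))^{D/4}$. This is at least $k^{D/8}$ because $D\le C\ln k$. ∎

## 5. Approximation in Total Variation

Small error relative to the peak does not control posterior probabilities in high dimensions. Small $L^1$ error does because it is twice the total variation distance between pdfs. This section shows that its cost lies strictly between the costs of the two uniform criteria.

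### 5.1 Negative Centroids Avoid Exponential Growth

The construction gives separate jobs to the numerator and the denominator. The numerator matches $f$ on typical inputs but behaves wildly elsewhere. Heavy *veto* rules in the denominator suppress the wild values.

**Theorem 3 [Square-Root Approximation]:** *Some crisp SAM with at most $\exp(C\sqrt k\ln^3k)$ rules is a positive pdf and satisfies $\|F-f\|_1\le1/k$.*

**Proof.** *Step 1: Reduce $f$ to a few counts.* Cut $[0,1]$ into $G=k^3$ equal intervals and put $L=\lceil3\log_2k\rceil$. The function $(\phi_i-\min\phi_i)/(4\beta)$ takes values in $[0,1]$. Evaluate it at one point of each of its $G^2$ cells. Let $z_{il}(\theta)$ be the $l$th binary digit of that value with the convention $1=0.111\ldots$. Define the counts $U_l=\sum_{i=1}^{k-1}z_{il}$ for $l\le L$. Each is a sum of at most $kG^2$ box indicators. Rounding in this way changes each $\phi_i$ by at most $8\beta k^{-3}$. So there is a constant $K$ such that
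$$\tilde f=K\prod_{l=1}^L\exp(4\beta2^{-l}U_l)\quad\text{satisfies}\quad|\ln(\tilde f/f)|\le8\beta k^{-2}.$$

*Step 2: The counts concentrate.* The sequence $\theta_1,\dots,\theta_k$ is a Markov chain under $f$. The logarithm of each transition pdf is $4\beta$-Lipschitz by (1). So each transition pdf is at least $e^{-4\beta}$. Two copies of the chain can therefore merge with probability at least $e^{-4\beta}$ at each step. Thus revealing one more coordinate changes the conditional mean of $U_l$ by at most $1+e^{4\beta}$. Put $R=\sqrt k\ln k$ and $\bar U_l=\mathbb E_f[U_l]$. Azuma's inequality gives
$$\Pr(|U_l-\bar U_l|>R)\le2e^{-c\ln^2k}\le k^{-3}.$$

*Step 3: Cover the atypical inputs.* Fix $l$. We cover all inputs with $U_l>\bar U_l+2R$. There are none unless $\rho=(\bar U_l+2R)/(k-1)$ is less than 1. Put $d=\lceil5\sqrt k\rceil$ and draw $\lceil k\rho^{-d}\rceil$ independent conjunctions. Each conjunction picks $d$ of the bits $z_{1l},\dots,z_{k-1,l}$ uniformly with replacement and requires that they all equal 1.

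A bit pattern with $U_l>\bar U_l+2R$ satisfies no conjunction with probability at most $e^{-k}$. So the conjunctions cover all such patterns with probability at least $1-(2/e)^k$. A pattern with $U_l\le\bar U_l+R$ satisfies some conjunction with probability at most
$$2k\left(\frac{\bar U_l+R}{\bar U_l+2R}\right)^d\le2k\,e^{-dR/k}\le2k^{-4}.$$
So the covered set has expected $f$-mass at most $2k^{-3}$. Markov's inequality gives a draw that covers all the high patterns and has $f$-mass at most $4k^{-3}$.

The same argument with complemented bits covers the inputs with $U_l<\bar U_l-2R$. Let $V$ be the union of these $2L$ covered sets. Its $f$-mass is at most $k^{-2}$. Each conjunction is a union of at most $G^{2d}$ boxes and $\rho\ge1/k$. So $V$ is a union of at most $\exp(C\sqrt k\ln k)$ *veto boxes*.

*Step 4: Interpolate and assemble.* Let $q_l$ be a polynomial of degree at most $4R$ that equals $\exp(4\beta2^{-l}u)$ at all integers $u$ within $2R$ of $\bar U_l$. Then $P_0=K\prod_lq_l(U_l)$ equals $\tilde f$ outside $V$. Expand it as a real linear combination $P_0=\sum_je_j\mathbf 1_{B_j}$ of box indicators. The number of terms is at most
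$$(1+kG^2)^{4RL}\le\exp(C\sqrt k\ln^3k).$$

Now choose $\eta>0$ and use three kinds of rules:

- The whole cube has weight 1 and centroid 0.
- Each box $B_j$ has weight $\eta$ and centroid $e_j/\eta$.
- Each veto box has weight $1/\eta$ and centroid $k^{-2}$.

Let $N_B(\theta)$ and $N_V(\theta)$ count the boxes of the last two kinds that contain $\theta$. Then
$$F=\frac{P_0+k^{-2}N_V/\eta}{1+\eta N_B+N_V/\eta}.$$
This tends to $\tilde f$ outside $V$ and to $k^{-2}$ on $V$ as $\eta\to0$. The convergence is uniform because there are finitely many grid cells. So $F>0$ and $\|F-f\|_1\le Ck^{-2}$ for small $\eta$. Dividing all centroids by $\int F$ gives the required pdf. ∎

### 5.2 The Square Root Is Optimal

The lower bounds first reduce the problem to bits. Put $\alpha=e^{-4\beta}/4$ and $\lambda_0=(1+\lambda)/2$. A *pair law* is a probability distribution on $\{0,1\}^2$ whose four atoms are at least $\alpha$ and whose cross ratio is at least $\lambda_0$. We write $z=(x,y)$ for $n$ pairs $(x_l,y_l)$ of bits. A *subcube* fixes some of the bits. A *rectangle* is the product of a set of rows $x$ and a set of columns $y$.

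**Lemma 2 [Binary Reduction]:** *Suppose an $m$-rule SAM has grade range $b$ and satisfies $\|F-f\|_1\le1/10$. Then there are a product $\mu$ of $n\ge ck$ pair laws and a function*
$$F'=\frac PQ,\qquad P=\sum_jc_j'\mathbf 1_{E_j}e^{\ell_j},\qquad Q=\sum_j\mathbf 1_{E_j}e^{\ell_j}>0$$
*with at most $m$ terms such that $\sum_z|F'(z)-\mu(z)|\le1/9$. Each $E_j$ is a subcube. Each $\ell_j$ is affine with slopes in $[-b,b]$ and does not depend on the bits that $E_j$ fixes. Each $c_j'$ is a positive multiple of $c_j$.*

**Proof.** Put $n_0=\lfloor(k-1)/3\rfloor$. Let $\omega$ list two values in $[0,1]$ for each coordinate in the first $n_0$ pairs and one value for each other coordinate. Then each $z\in\{0,1\}^{2n_0}$ selects a point $\theta(\omega,z)$. Define
$$W(\omega)=\sum_zf(\theta(\omega,z)),\qquad\mu_\omega(z)=\frac{f(\theta(\omega,z))}{W(\omega)},\qquad F_\omega(z)=\frac{F(\theta(\omega,z))}{W(\omega)}.$$
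Draw $\omega$ from the pdf $4^{-n_0}W$. Then
$$\mathbb E\sum_z|F_\omega(z)-\mu_\omega(z)|=\|F-f\|_1.$$

Equation (3) shows that $\mu_\omega$ is a product over the pairs with all atoms of each factor at least $\alpha$. It also shows that the quadruples of values for the pairs are independent given the single values. Each quadruple has conditional pdf at least $e^{-4\beta}$. The cross ratio exceeds $\lambda_0$ on a fixed nonempty open set of quadruples by (2). So with probability $1-o(1)$ at least $n=\lceil ck\rceil$ factors of $\mu_\omega$ are pair laws.

Keep the first $n$ such pairs. Draw the bits of the other pairs from $\mu_\omega$ and freeze them. Divide $F_\omega$ and $\mu_\omega$ by the probability of the frozen bits. This preserves the expected error. So some outcome has error at most $0.1/(1-o(1))\le1/9$.

Delete the rules that now vanish identically. Each set function of a free coordinate takes two values. It fixes a bit if one of them is zero. Otherwise the logarithm of their ratio lies in $[-b,b]$. Absorb all constant factors into $\ell_j$. ∎

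The next proof frees only a fraction of about $1/\ln m$ of the pairs. This makes the denominator nearly constant on a large rectangle. The numerator alone must then carry the dependence between the levels.

**Theorem 4 [Square-Root Lower Bound]:** *Every $m$-rule SAM with grade range $b$ and $\|F-f\|_1\le1/10$ satisfies $\ln(2m)\ge c\sqrt k/b$.*

**Proof.** Apply Lemma 2. Put $\Lambda=\ln(2m)$, $d=\lceil C_1\Lambda\rceil$, and $r=\lceil C_2b^2\Lambda\rceil$. We choose the constant $C_1$ first and then $C_2$. It suffices to prove that $rd>\alpha n/200$. Suppose instead that $rd\le\alpha n/200$.

Draw $z$ from $\mu$ and independently draw a uniform set $S$ of $r$ pairs. The *fiber* consists of the points that agree with $z$ outside $S$.

*Step 1: Remove the wide rules.* Call rule $j$ *narrow* if $E_j$ fixes at most $d$ bits. Any other rule fixes more than $d/2$ bits of $x$ or more than $d/2$ bits of $y$. Delete the rows or the columns that agree with those bits. The bits of $x$ are independent and take each value with probability at most $1-2\alpha$. The same holds for $y$. So the deleted mass is at most $m(1-2\alpha)^{d/2}\le0.01$ for large $C_1$. Only narrow rules fire on the remaining rectangle $\mathcal R_0$.

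*Step 2: Most points are stable.* Define
$$\Phi(z)=\max\{\ell_j(z):j\text{ is narrow and }z\in E_j\}$$
with $\max\emptyset=-\infty$. Call $z$ *stable* if $\Phi(z')\le\Phi(z)+b\,|z'-z|$ for all $z'$ in the fiber. Here $|z'-z|$ is the Hamming distance.

Suppose $z$ is not stable. Let $z^*$ maximize $\Phi(z')-b\,|z'-z|$ on the fiber and let it be a maximizer closest to $z$. Then $z^*\ne z$. Let $j$ be the first narrow rule that attains $\Phi(z^*)$. This rule depends only on $z^*$.

The subcube $E_j$ fixes every bit where $z^*$ differs from $z$. For otherwise we could flip that bit back. The flip would lower $\Phi$ by at most $b$ and so give a closer maximizer.

Let $I\subseteq S$ be the nonempty set of pairs where $z$ and $z^*$ differ. Then $I$ lies in a set of at most $d$ pairs that $z^*$ determines. The points that agree with $z^*$ outside $I$ have total mass at most $\alpha^{-|I|}\mu(z^*)$. And $\Pr(I\subseteq S)\le(r/n)^{|I|}$ for each fixed $I$. Summing over $z^*$ and $I$ gives
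$$\Pr(z\text{ is not stable})\le\left(1+\frac r{\alpha n}\right)^d-1\le0.01.$$

*Step 3: Bound the denominator.* Write $\ell_j=\bar\ell_j+\xi_j(x_S)+\xi_j'(y_S)$ on the fiber. Here $\bar\ell_j$ is the conditional mean. Each of $\xi_j$ and $\xi'_j$ is a sum of $r$ independent centered terms of range at most $b$. Put $\Delta=3b\sqrt{r\Lambda}$. Hoeffding's inequality shows that all these sums lie in $[-\Delta,\Delta]$ except with probability $4me^{-18\Lambda}\le0.01$. Let $\mathcal R$ be the part of the fiber where this holds and that lies in $\mathcal R_0$. It is a rectangle.

Suppose $\mathcal R$ is nonempty. Let $\Psi$ be the largest $\bar\ell_j$ among the narrow rules whose subcubes meet the fiber. Then
$$Q\le me^{\Psi+2\Delta}\quad\text{on }\mathcal R.\tag{6}$$
Let rule $j$ attain $\Psi$ and let $z\in\mathcal R$ be stable. Correct the bits of $z$ that violate $E_j$. This gives a point $z'$ of the fiber within distance $d$. So
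$$\Psi-2\Delta\le\ell_j(z)=\ell_j(z')\le\Phi(z')\le\Phi(z)+bd.$$
Thus
$$Q\ge Q_0:=e^{\Psi-2\Delta-bd}\quad\text{at the stable points of }\mathcal R.\tag{7}$$

*Step 4: Bound the rank of the numerator.* Call $z$ *good* if it is stable and lies in $\mathcal R$ and has $F'(z)\ge\mu(z)/2$. It fails to be good with probability at most $0.03+2/9<0.26$. So the good points have conditional mass below $1/10$ in the fiber with probability less than $1/3$. Let $\mu_0$ be the mass of the fiber. The ratio $\sum_{\text{fiber}}|F'|/\mu_0$ has mean at most $10/9$. So it exceeds 4 with probability less than $1/3$.

Fix a set $S$ and a fiber that avoid both events. The conditional law $\nu=\mu/\mu_0$ is a product of $r$ pair laws. The matrix
$$M=\frac{2P\,\mathbf 1_{\mathcal R}}{Q_0\mu_0}$$
has rank at most $m$ on the fiber because $\mathcal R$ is a rectangle. Inequality (6) gives $\sum|M|\le8me^{4\Delta+bd}$. Inequality (7) gives $M\ge\nu$ at the good points. So Lemma 3 below gives
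$$cr\le C+2\Lambda+12b\sqrt{r\Lambda}+bd.$$
The right side is at most $(12/\sqrt{C_2}+C/C_2)\,r$ where $C$ does not depend on $C_2$. This is a contradiction for large $C_2$. ∎

**Lemma 3 [Dependence Forces Rank]:** *Let $\nu(x,y)$ be a product of $r$ pair laws. Suppose that $M$ has rank at most $m$ and that $\sum|M|\le K$. Suppose that $|M|\ge\nu$ on a set of $\nu$-mass at least $1/10$. Then $Km\ge10^{-7}e^{cr}$.*

**Proof.** Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors in which no coefficient of a vector exceeds its norm in absolute value. Take such a basis $\{e_i\}$ for the row space of $M$ in the $\ell^1$ norm. Put $u(x)=\sum_y|M(x,y)|$ and $v(y)=\sum_i|e_i(y)|$. Then
$$|M(x,y)|\le u(x)v(y),\qquad\sum u\le K,\qquad\sum v\le m.$$

Let $\nu_X$ and $\nu_Y$ be the marginals of $\nu$. Markov's inequality gives $u\le100K\nu_X$ and $v\le100m\nu_Y$ outside a set of $\nu$-mass at most $0.02$. So $\nu\le10^4Km\,\nu_X\nu_Y$ on a set of mass at least $0.08$. Thus
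$$0.08\le100\sqrt{Km}\,\sum_{x,y}\sqrt{\nu(x,y)\nu_X(x)\nu_Y(y)}.$$
The last sum is a product of $r$ like sums over single pairs. Each is less than 1 by the Cauchy–Schwarz inequality because a pair law differs from the product of its marginals. The pair laws form a compact set. So each factor is at most $e^{-c/2}$. ∎

### 5.3 Rule Explosion with Nonnegative Centroids

Theorem 3 uses both division and negative centroids. It needs both.

Consider first a signed sum of $m$ product functions with no denominator and with $L^1$ error at most $1/10$. The averaging in Lemma 2 still applies and gives a matrix $F'$ of rank at most $m$. Lemma 3 with $M=2F'$ and $r=n$ then gives $m\ge e^{ck}$. The next theorem keeps the denominator and drops the negative centroids.

**Theorem 5 [Nonnegative Rule Explosion]:** *Every $m$-rule SAM with grade range $b$ and nonnegative centroids and $\|F-f\|_1\le1/10$ satisfies $\ln m\ge ck/b^2$.*

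**Proof.** Apply Lemma 2 and add a tiny positive constant to each $c'_j$. Then $\sum|F'-\mu|\le1/8$ and both $P$ and $Q$ are positive sums of the form
$$R=\sum_j\mathbf 1_{E_j}e^{\ell_j+\text{const}_j}.$$
Let $p_j(z)$ be the share of term $j$ in such a sum $R(z)$. We show that these shares change little when we resample a few pairs.

Take $T=\lfloor n/r\rfloor$ disjoint blocks of $r$ pairs for a constant $r$ that we choose last. Draw $Z$ and $Z'$ independently from $\mu$. Let $Z^i$ be $Z$ with its $i$th block taken from $Z'$. Put $B=2rb$. Define $\psi_{ji}$ by checking which of the $i$th blocks of $Z$ and $Z'$ obey the constraints of $E_j$ in that block:
$$\psi_{ji}=\begin{cases}\ell_j(Z)-\ell_j(Z^i)&\text{if both do}\\ B+2&\text{if only that of }Z\text{ does}\\ -B-2&\text{if only that of }Z'\text{ does}\\ 0&\text{if neither does.}\end{cases}$$
The first value lies in $[-B,B]$. Let $\tau_i$ be $\ln(R(Z)/R(Z^i))$ clipped to $[-B-1,B+1]$.

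Say that block $i$ *disturbs* rule $j$ if $Z\in E_j$ and $p_j(Z^i)/p_j(Z)\notin[1/e,e]$. We claim that
$$\big(p_j(Z)-p_j(Z^i)\big)(\psi_{ji}-\tau_i)\ \ge\ (1-1/e)\,p_j(Z)\,\mathbf 1[i\text{ disturbs }j].\tag{8}$$
Suppose first that both points lie in $E_j$. Then
$$\ln\frac{p_j(Z)}{p_j(Z^i)}=\psi_{ji}-\ln\frac{R(Z)}{R(Z^i)}.$$
This has the same sign as $\psi_{ji}-\tau_i$. And $|\psi_{ji}-\tau_i|\ge1$ if it exceeds 1 in absolute value. So (8) holds. Next $\psi_{ji}-\tau_i\ge1$ if only $Z$ lies in $E_j$. Both factors on the left are negative if only $Z^i$ lies in $E_j$. Both sides vanish if neither point does. This proves (8).

Sum (8) over $j$. The terms with $\tau_i$ cancel because the shares sum to 1. Swapping the $i$th blocks of $Z$ and $Z'$ preserves their joint law. It exchanges $Z$ with $Z^i$ and negates $\psi_{ji}$. So the left side has mean $2\,\mathbb E\sum_jp_j(Z)\psi_{ji}$. The variables $\psi_{j1},\dots,\psi_{jT}$ are independent and symmetric and bounded by $B+2$ for each $j$. So the sub-Gaussian maximal inequality gives
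$$\mathbb E\sum_jp_j(Z)\sum_i\psi_{ji}\le\mathbb E\max_j\sum_i\psi_{ji}\le(B+2)\sqrt{2T\ln m}.$$
Draw $i$ uniformly and draw a rule with the probabilities $p_j(Z)$. Then block $i$ disturbs this rule with probability at most $\delta=Crb\sqrt{(\ln m)/T}$.

Draw $J$ in this way from $P$ and $J'$ from $Q$. Suppose block $i$ disturbs neither rule. Then $\ln F'-\ell_J+\ell_{J'}$ changes by at most 2 from $Z$ to $Z^i$. The ratio $F'/\mu$ lies in $[1/2,3/2]$ at both points with probability at least $1/2$. So the function $\Gamma=\ln\mu-\ell_J+\ell_{J'}$ satisfies
$$\Pr\big(|\Gamma(Z^i)-\Gamma(Z)|\le4\big)\ge\tfrac12-2\delta.\tag{9}$$

Now condition on $Z$, $J$, $J'$, and $i$. Then $\Gamma(Z^i)$ is a constant plus a sum of $r$ independent terms with one term for each pair. Affine functions do not change cross ratios. So the mixed second difference of each term on $\{0,1\}^2$ is at least $\ln\lambda_0$. Two of its four values therefore differ by at least $\frac12\ln\lambda_0$. Thus each term misses any given interval of length $\sigma=\min(8,\frac14\ln\lambda_0)$ with probability at least $\alpha$.

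The Kolmogorov–Rogozin inequality [17] states that a sum of $r$ such independent terms hits any interval of length $L\ge\sigma$ with probability at most $C_0L/(\sigma\sqrt{\alpha r})$. The constant $C_0$ is absolute. Choose $r$ so that this bound is at most $1/4$ for $L=8$. Then (9) forces $\delta\ge1/8$. So $\ln m\ge ck/b^2$. ∎

This bound is tight up to the constant for the link (5) with constant $g$ and $\pi$. Its exact product rule base has $4^{k-1}$ rules and grade range $\ln16$ and nonnegative centroids.

## 6. Conclusion and Future Directions

The cost of a deep hierarchy depends on how the user measures error. No factorable rule base avoids exponential growth in the uniform norm. Quasi-polynomial growth is the worst-case order for error relative to the peak. Growth of $\exp(k^{1/2+o(1)})$ is the order for total variation with polylogarithmic grade range. The last saving comes from the interplay of negative centroids and the SAM's division. Neither gives it alone.

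These bounds concern one flat rule base for the joint posterior. They do not limit systems that keep the $k$ factors separate or that output only a marginal.

Two gaps remain. Theorems 4 and 5 assume a grade range while Theorems 1 and 2 do not. We do not know whether sinc sets or sets with arbitrarily small positive grades can beat the square root in total variation. And the exponents in Theorems 3 and 4 differ by a factor of order $\ln^3k$ for crisp rules.

## Bibliography

[1] O. A. Osoba, *Noise Benefits in Expectation-Maximization Algorithms*, Ph.D. dissertation, University of Southern California, 2013. arXiv:1411.6622.

[2] O. Osoba, S. Mitaim, and B. Kosko, "Triply fuzzy function approximation for hierarchical Bayesian inference," *Fuzzy Optimization and Decision Making*, vol. 11, pp. 241–268, 2012.

[3] F. A. Watkins, "The representation problem for additive fuzzy systems," *Proc. IEEE International Conference on Fuzzy Systems*, 1995.

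[4] B. Kosko, "Fuzzy systems as universal approximators," *IEEE Transactions on Computers*, vol. 43, pp. 1329–1333, 1994.

[5] B. Kosko, "Additive fuzzy systems: From generalized mixtures to rule continua," *International Journal of Intelligent Systems*, vol. 33, 2018.

[6] B. Moser, "Sugeno controllers with a bounded number of rules are nowhere dense," *Fuzzy Sets and Systems*, vol. 104, pp. 269–277, 1999.

[7] N. Cohen, O. Sharir, and A. Shashua, "On the expressive power of deep learning: A tensor analysis," *Proc. COLT*, 2016.

[8] V. Khrulkov, A. Novikov, and I. Oseledets, "Expressive power of recurrent neural networks," *Proc. ICLR*, 2018. arXiv:1711.00811.

[9] C. Hermite, "Sur la fonction exponentielle," *Comptes Rendus de l'Académie des Sciences*, vol. 77, 1873.

[10] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *Journal of Computer and System Sciences*, vol. 65, pp. 612–625, 2002.

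[11] R. Beigel, N. Reingold, and D. Spielman, "PP is closed under intersection," *Journal of Computer and System Sciences*, vol. 50, pp. 191–202, 1995.

[12] W. J. Cody, G. Meinardus, and R. S. Varga, "Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems," *Journal of Approximation Theory*, vol. 2, pp. 50–65, 1969.

[13] J. Alman and R. Williams, "Probabilistic rank and matrix rigidity," *Proc. STOC*, 2017.

[14] R. O'Donnell and K. Wimmer, "Approximation by DNF: Examples and counterexamples," *Proc. ICALP*, 2007.

[15] A. A. Razborov, "Bounded arithmetic and lower bounds in Boolean complexity," in *Feasible Mathematics II*, Birkhäuser, 1995.

[16] D. M. Kane, "The average sensitivity of an intersection of half spaces," *Proc. STOC*, 2014.

[17] B. A. Rogozin, "On the increase of dispersion of sums of independent random variables," *Theory of Probability and Its Applications*, vol. 6, pp. 97–99, 1961.
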